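# Limits of Acceleration in EM Reconstruction using Unbalanced Ordered Subsets

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine, up to absolute constants, how far ordered subsets can accelerate the EM algorithm when the data are exact, the start is uniform, and the image lies between 2/3 and 4/3 of the start. Suppose that EM has local convergence factor at least $1-\lambda$, and that $n\ge2$ subsets are within a fraction $\delta\le1/2$ of subset balance. To halve the error of the worst image, ordered subsets EM (OS-EM) needs at least order $1+\log(1+\delta^2/\lambda)/(n\delta^2)$ iterations. We construct systems attaining this bound.**

**With balanced subsets the gain is therefore at most proportional to $n$. With any fixed positive imbalance it can be exponential. On a family of sparse systems with $J$ pixels, two subsets need $O(\log J)$ iterations, while EM, balanced OS-EM and rescaled block-iterative EM need at least order $J$.**

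**In two-view restoration of an $N\times N$ image blurred over two pixels, three unbalanced subsets need order $N$ iterations. Every balanced choice needs at least order $N^2$.**

Keywords— **EM algorithm, ordered subsets, subset balance, lower bounds.**

## I. Background

The usual remedy for the slow convergence of the EM algorithm of Shepp and Vardi [1] is the OS-EM algorithm of Hudson and Larkin [2]. They found a gain proportional to the number of subsets, and derived the corresponding local rate when the subsets carry equal Fisher information. They also proved convergence for exact data under *subset balance*, the condition that each pixel has the same sensitivity in every subset. They advised choosing subsets that are balanced.

Later work has treated imbalance as a defect. Byrne [3] and Browne and De Pierro [4] rescale the update so that balance is not required. Greater speed has been sought by adding momentum [5] or variance reduction [6], and Tang et al. [7] examine limits to the benefit of subsets in stochastic gradient methods. To our knowledge, the greatest acceleration available from unmodified OS-EM has not been determined.

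We determine it here for exact data and images of moderate contrast. The factor found in [2] has the best possible order under balance, and it is balance that imposes this ceiling. Section II gives definitions and Section III states the limit. Section IV shows how to select unbalanced subsets that exceed the ceiling. Section V relates the method to earlier ideas, and Section VI discusses its scope. Proofs are in the Appendix.

## II. Imbalance and Halving Time

A *system* is a non-negative matrix $A=(a_{tj})$ with full column rank and no zero row. Rows are detectors and columns are pixels $j=1,\dots,J$. Partition the detectors into subsets $S_1,\dots,S_n$, and define the sensitivities
$$s_j=\sum_t a_{tj},\qquad s_j^i=\sum_{t\in S_i}a_{tj}.$$
Given data $y>0$ and an image $x>0$, put $\mu=Ax$. The OS-EM sub-iteration for $S_i$ is
$$x_j'=\frac{x_j}{s_j^i}\sum_{t\in S_i}a_{tj}\frac{y_t}{\mu_t},\tag{1}$$
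with $x_j'=x_j$ when $s_j^i=0$. An *iteration* uses each subset once, and $\hat x^m$ is the estimate after $m$ iterations.

We compare (1) with *rescaled methods*, whose sub-iterations are
$$x_j'=x_j+\frac{c\,x_j}{s_j}\sum_{t\in S_i}a_{tj}\Big(\frac{y_t}{\mu_t}-1\Big),\tag{2}$$
where $c>0$ satisfies $c\,s_j^i\le s_j$ for all $j$. The step $c$ may change at every sub-iteration, and the partition at every iteration. This class contains EM ($c=1$), balanced OS-EM ($c=n$) and the rescaled block-iterative EM of [3].

The *imbalance* of a partition is
$$\max_{i,j}\,\big|\,n s_j^i/s_j-1\,\big|.$$
Let $\mathbf 1$ be the uniform image, and set
$$\|v\|^2=\sum_j s_jv_j^2,\qquad Q(v)=\sum_t\frac{(Av)_t^2}{(A\mathbf 1)_t}.$$
The *gap* of the system is $\lambda(A)=\min_{v\ne0}Q(v)/\|v\|^2$.

A *test problem* consists of an image $x^*\in[2/3,4/3]^J$, data $y=Ax^*$ and the start $\hat x^0=\mathbf 1$. The *halving time* $\tau$ is the least $m$ such that
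$$\|\hat x^m-x^*\|\le\tfrac12\|\mathbf 1-x^*\|$$
on every test problem. It is at least 1, and may be infinite.

Notes:

a. With exact data, the local convergence factor of EM at $x^*>0$ is one minus the minimum of $\sum_t (Av)_t^2/y_t$ subject to $\sum_j s_jv_j^2/x_j^*=1$. At the uniform image the factor is $1-\lambda(A)$.

b. At an image of *contrast* $\kappa=\max x_j^*/\min x_j^*$, the same formula shows that the factor is at least $1-\kappa\lambda(A)$.

c. The local rate in [2] replaces $1-\lambda$ by $(1-\lambda)^n$. This corresponds to about $1/(n\lambda)$ iterations in place of $1/\lambda$.

## III. The Limit to Acceleration

Define
$$T(\lambda,\delta)=\frac1{\delta^2}\log\Big(1+\frac{\delta^2}{\lambda}\Big),\qquad T(\lambda,0)=\frac1\lambda .$$
Throughout, $C$ denotes an absolute constant, and $0<\varepsilon<1$.

**Theorem 1:** Let $n\ge2$, $0\le\delta\le1/2$ and $0<\lambda\le1$. Consider systems with gap at most $\lambda$, partitioned into $n$ subsets with imbalance at most $\delta$.

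1. For every such system and partition, OS-EM has $\tau\ge T(\lambda,\delta)/(88n)$. This holds even if the order of the subsets is chosen afresh at each iteration, with knowledge of $x^*$.
2. For some such system and partition, OS-EM with a fixed order has $\tau\le1+C\,T(\lambda,\delta)/n$.

When $\delta^2\le\lambda$, $T$ is comparable with $1/\lambda$, and the gain cannot exceed a constant multiple of $n$. For fixed $\delta>0$, however, $T$ grows only as $\log(1/\lambda)$. Attaining this does not require a badly scaled matrix.

**Corollary 1.1:** Fix $0<\delta\le1/2$. There are systems with arbitrarily many pixels $J$ and the following properties.

1. The nonzero entries lie in $[1,6]$. There are at most two in each row and five in each column.
2. With two subsets of imbalance at most $\delta$, OS-EM reaches relative error $\varepsilon$ on every test problem within $C\delta^{-2}\log(J/\varepsilon)$ iterations.
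3. Every rescaled method, with any subsets, has $\tau\ge J/(128\delta)$.

## IV. Selecting Unbalanced Subsets

Call the subsets *locally balanced*, with pixel weights $g_j>0$, if for each $i$ and each $t\in S_i$ there is a number $w_t$ such that
$$g_j/s_j^i=w_t\quad\text{whenever }a_{tj}>0.\tag{3}$$
Condition (3) compares only pixels that share a detector. If each subset falls into small disconnected pieces, $w_t$ can differ from piece to piece. Small ratios between neighbouring sensitivities can then compound, so that $g$ varies exponentially across the image.

The speed of OS-EM is then controlled by a different gap. Put
$$\|v\|_g^2=\sum_jg_jv_j^2,\qquad 
\lambda_g=\min_{v\ne0}\frac1{\|v\|_g^2}\sum_tw_t\frac{(Av)_t^2}{(A\mathbf 1)_t},\qquad
\Gamma=\frac{\max_j g_j/s_j}{\min_j g_j/s_j}.$$
Call $A$ a *pair system* if each row has either one nonzero entry or exactly two equal ones.

**Theorem 2:** Let the subsets be locally balanced, and let $y=Ax^*$, where $x^*>0$ has contrast $\kappa$.

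1. From any positive start OS-EM converges to $x^*$, and
$$\limsup_{m\to\infty}\|\hat x^m-x^*\|^{1/m}\le\exp\{-\lambda_g/(2n^2\kappa^2)\}.$$
2. For a pair system, on every test problem,
$$\|\hat x^m-x^*\|^2\le5\,\Gamma\exp\{-m\lambda_g/(25n^2)\}\,\|\mathbf 1-x^*\|^2.$$

In the following examples $\lambda_g$ stays bounded away from zero while $\lambda(A)$ tends to zero. Each claim is verified in the Appendix.

Examples:

1. *Two views blurred over two pixels.* The pixels are $(p,q)\in\{1,\dots,N\}^2$. There is a detector for every horizontal pair $\{(p,q),(p+1,q)\}$ and every vertical pair $\{(p,q),(p,q+1)\}$ in $\mathbb Z^2$ that meets the image. It records the sum of its pixels inside the image. This is a simple case of multi-view deconvolution, where the views are customarily used as balanced subsets [8].

   Instead, assign both of these pairs to subset $p-q \bmod 3$. Each subset is then a tiling by L-shaped groups of three pixels. OS-EM reaches relative error $\varepsilon$ on every test problem within $C(N+\log(1/\varepsilon))$ iterations. Every rescaled method has $\tau\ge N^2/160$. Any partition into $n$ subsets has $\tau\ge N/(4n)$, so order $N$ is optimal for a fixed number of subsets.

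2. *Longer blur and small imbalance.* Replace the pairs by horizontal and vertical segments of length $L\ge2$. Fix $0<\delta\le1/2$ and put $\rho=(1+\delta)^{1/L}$. Form one subset from each of the $L^2$ translates of the tiling by $L\times L$ squares. Within a tile, give each row weight 1 and column $k=0,\dots,L-1$ weight $\gamma\rho^{-k}-1$, where $\gamma\sum_k\rho^{-k}=2L$.

   Each segment has total weight $L$, so this merely divides its exposure among subsets. The imbalance is at most $\delta$. For exact data from an image of contrast $\kappa$, the asymptotic factor of OS-EM is at most $\exp\{-\delta^2/(144L^4\kappa^2)\}$, independently of $N$. For fixed $L$ and $\kappa$, the local factor of EM is $1-O(N^{-2})$.

3. *A square system.* Grow a tree of depth $H$ from a live root. Each live vertex at depth less than $H$ has three children, of which two are live and one is terminal. The vertices are the pixels. Each has one detector, which records the sum of that pixel and its parent, or the root alone. Form two subsets by the parity of the depth.

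   Here $A$ is invertible, so the data may be noisy. Whenever $A^{-1}y\in[2/3,4/3]^J$, this image is the maximum likelihood estimate. From the uniform start OS-EM reaches it, to relative error $\varepsilon$, within $C\log(J/\varepsilon)$ iterations. The local factor of EM at that estimate is at least $1-2/J$.

## V. Relationship with Weighted and Consensus Iterations

Under (3), multiplying row $t$ and datum $y_t$ by $w_t$ leaves (1) unchanged. It also makes every nonzero subset sensitivity equal to $g_j$. Convergence alone therefore follows from the argument of [2], or from Byrne's weighted block-iterative theory [9]. Our use of (3) is to obtain exponential weights from subsets that are nearly balanced, and to derive a rate from them.

The lower bound starts from the Jensen inequality used in [2]. For balanced subsets, the estimate we need is essentially the perturbation inequality of Haltmeier, Leitão and Resmerita [10, Lemma 4.2]. The additional step is to show that imbalance enters only through $\delta^2$, however far the iterates move.

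In Examples 1 and 3 the errors, taken with alternating signs, obey an averaging iteration. Hao and Barooah [11] showed that asymmetric weights give linear averaging on a lattice a rate independent of its size. Olshevsky and Tsitsiklis [12] studied both the gain from very unequal stationary weights and the exponential slowdown caused by degrees that change in time. The creation of a drift by alternation is also familiar from ratchets and Parrondo's games [13]. We draw on these ideas. Here the iteration is nonlinear, the asymmetry comes only from the grouping of the data, and the gain is matched by a lower bound for all systems.

## VI. Discussion

For exact data, balance guarantees convergence but restricts the acceleration to order $n$. Rescaling restores the guarantee for unbalanced subsets, but Corollary 1.1 shows that it can discard an exponential gain.

The upper bounds concern detectors of short range. If the detectors of every subset connect all the pixels, (3) makes each $s^i$ proportional to $s$, and OS-EM becomes a rescaled method. We therefore claim no extra gain for conventional line-integral geometries, although the lower bound applies to them. The constants have not been optimized, and we report no simulations.

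For arbitrary contrast we have bounded only the asymptotic rate. Noisy data are covered only when they remain consistent, as in Example 3. In an overdetermined system the weights $w_t$ treat the counts very unequally, and a loss of statistical efficiency should be expected.

## Appendix

### Proof of the Lower and Upper Bounds

**Assumptions**

(A1) $A$ is a system, and the data and all images are strictly positive.

(A2) A sub-iteration on a set $S$ of detectors has the form
$$x_j'=x_j\Big\{1+\sum_{t\in S}\frac{a_{tj}}{b_j}\Big(\frac{y_t}{\mu_t}-1\Big)\Big\},\qquad b_j>0,\quad b_j\ge\sum_{t\in S}a_{tj}.$$

Such a step preserves positivity. For (1), take $b_j=s_j^i$, or any positive number if $s_j^i=0$. For (2), take $b_j=s_j/c$.

Let $d(a,b)=a\log(a/b)-a+b$ and $D_g(z,x)=\sum_jg_j\,d(z_j,x_j)$. Taylor's theorem and the inequality $\log u\le u-1$ give
$$\frac{(a-b)^2}{2\max(a,b)}\le d(a,b)\le\frac{(a-b)^2}{2\min(a,b)},\qquad d(a,b)\le\frac{(a-b)^2}{b}.\tag{4}$$

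**Lemma 1 (One sub-iteration):** Take any weights $g>0$ and any image $z>0$. Put $\nu=Az$, $\theta_j=g_j/b_j$ and
$$\alpha_t=\sum_j\frac{a_{tj}z_j}{\nu_t}\theta_j,\qquad\beta_t=\sum_j\frac{a_{tj}x_j}{\mu_t}\theta_j .$$
Then
$$D_g(z,x')-D_g(z,x)\le\sum_{t\in S}\big\{d(\alpha_t\nu_t,\beta_ty_t)-d(\alpha_t\nu_t,\beta_t\mu_t)\big\}.\tag{5}$$

*Proof:* The left side equals $\sum_jg_j\{-z_j\log(x_j'/x_j)+x_j'-x_j\}$. By (A2), $x_j'/x_j$ is a convex combination of 1 and the ratios $y_t/\mu_t$. Hence
$$\log(x_j'/x_j)\ge\sum_{t\in S}(a_{tj}/b_j)\log(y_t/\mu_t).$$
Exchanging sums bounds the left side by
$$\sum_{t\in S}\{-\alpha_t\nu_t\log(y_t/\mu_t)+\beta_t(y_t-\mu_t)\},$$
which equals the right side. ■

**Proposition 1 (Lower bounds):** Suppose $\lambda(A)\le\lambda$. There is a test problem, depending only on $A$, on which the following hold.

1. OS-EM with imbalance at most $\delta\le1/2$, in any order, needs at least $T(\lambda,\delta)/(88n)$ iterations to halve the error.
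2. A rescaled method with steps $c\le\bar c$ needs at least $1/(8\bar c\lambda)$ iterations. One may always take $\bar c$ to be $\max_js_j$ divided by the least nonzero entry of $A$.

*Proof:* Choose $v$ with $Q(v)\le\lambda\|v\|^2$ and $\max_j|v_j|=1/3$, and let $x^*=\mathbf 1+v$. Write $Q_i(v)$ for the part of $Q(v)$ contributed by $S_i$. We use Lemma 1 with $z=\mathbf 1$, so that $y-\nu=Av$ and $y\ge\frac23\nu$.

Suppose first that $\|x-x^*\|\le\frac12\|v\|$. Let $\bar x$ be $x$ with each component truncated to $[2/3,4/3]$. Then $\|\bar x-x^*\|\le\frac12\|v\|$, so $\|\bar x-\mathbf 1\|\ge\frac12\|v\|$. By (4), $d(1,x_j)\ge d(1,\bar x_j)\ge\frac38(\bar x_j-1)^2$. Halving the error therefore requires
$$D_s(\mathbf 1,x)\ge\tfrac3{32}\|v\|^2.\tag{6}$$

For part 1, take $g=s/n$. The $\theta_j$ lie in $[(1+\delta)^{-1},(1-\delta)^{-1}]$. This interval is contained in $[2/3,2]$ and has length at most $8\delta/3$. It also contains $\alpha_t$ and $\beta_t$. Writing
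$$\alpha_t\nu_t-\beta_ty_t=(\alpha_t-\beta_t)\nu_t+\beta_t(\nu_t-y_t)$$
and using the last inequality in (4), we obtain
$$d(\alpha_t\nu_t,\beta_ty_t)\le\tfrac92\,\nu_t(\alpha_t-\beta_t)^2+6\,(Av)_t^2/\nu_t.\tag{7}$$

Now $\alpha_t$ and $\beta_t$ are the means of $\theta$ under the probability vectors $U_j=a_{tj}/\nu_t$ and $V_j=a_{tj}x_j/\mu_t$. Thus $|\alpha_t-\beta_t|\le\frac43\delta\sum_j|U_j-V_j|$. Pinsker's inequality states that $(\sum_j|U_j-V_j|)^2\le2\sum_jU_j\log(U_j/V_j)$. Also,
$$\nu_t\sum_jU_j\log\frac{U_j}{V_j}=\sum_ja_{tj}\,d(1,x_j)-d(\nu_t,\mu_t).$$
The first term on the right of (7) is therefore at most $16\delta^2\sum_ja_{tj}d(1,x_j)$.

Sum over $t\in S_i$ and use $s_j^i\le\frac32s_j/n$. Discarding the negative terms in (5) and multiplying by $n$ gives
$$D_s(\mathbf 1,x')\le(1+24\delta^2)\,D_s(\mathbf 1,x)+6n\,Q_i(v).$$
Initially $D_s=0$. After $m$ iterations, with $K=nm$, it follows that
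$$D_s(\mathbf 1,\hat x^m)\le6K\lambda\,e^{24\delta^2K}\|v\|^2 .$$
By (6), halving requires $64K\lambda e^{24\delta^2K}\ge1$. This proves the claim for $\delta=0$. Otherwise put $u=\delta^2K$. Then
$$\delta^2/\lambda\le64u\,e^{24u}\le(e^{64u}-1)e^{24u}\le e^{88u}-1,$$
so $K\ge T(\lambda,\delta)/88$.

For part 2, take $g=s$, so that $\alpha_t=\beta_t=c$. By (4) and (5), a sub-iteration increases $D_s(\mathbf 1,x)$ by at most
$$c\sum_{t\in S_i}d(\nu_t,y_t)\le\tfrac34\bar c\,Q_i(v).$$
Thus (6) requires $\frac34\bar c\,m\lambda\ge\frac3{32}$. The stated choice of $\bar c$ follows from $c\,s_j^i\le s_j$ at any pixel seen by $S_i$. ■

This proves Theorem 1(1).

**Proposition 2 (Contraction):** Assume (3) and $y=Ax^*$. No OS-EM sub-iteration increases $D_g(x^*,x)$. Suppose also that $x^*$ and all the estimates in one iteration lie in $[x_-,x_+]^J$, where $x_->0$, and put $\eta=x_+/x_-$. Then that iteration multiplies $D_g(x^*,x)$ by at most $\exp\{-\lambda_g/(n^2\eta^2)\}$.

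*Proof:* By (3), $\sum_{t\in S_i}w_ta_{tj}$ equals $g_j$ if $S_i$ sees pixel $j$, and is zero otherwise. Define seminorms by
$$R_i(f)^2=\sum_{t\in S_i}w_t(Af)_t^2/(A\mathbf 1)_t.$$
The Cauchy–Schwarz inequality gives $R_i(f)\le\|f\|_g$.

Apply Lemma 1 with $z=x^*$. Then $\nu=y$ and $\alpha_t=\beta_t=w_t$. So sub-iteration $i$ decreases $D_g(x^*,x)$ by at least $\sum_{t\in S_i}w_t\,d(y_t,\mu_t)\ge0$.

Now assume the stated bounds. Let $e=x-x^*$ be the error on entering sub-iteration $i$, and put $r_i=R_i(e)$. By (4), the decrease is at least $r_i^2/(2x_+)$. The step itself is
$$x_j'-x_j=-x_j\sum_{t\in S_i}\frac{w_ta_{tj}}{g_j}\frac{(Ae)_t}{\mu_t}.$$
Use convexity of the square, together with $\sum_ja_{tj}x_j^2\le x_+\mu_t$ and $\mu_t\ge x_-(A\mathbf 1)_t$. This gives
$$\|x'-x\|_g^2\le x_+\sum_{t\in S_i}w_t(Ae)_t^2/\mu_t\le\eta\,r_i^2 .$$

Let $e^0$ be the error at the start of the iteration. By the triangle inequality,
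$$R_i(e^0)\le r_i+\sqrt\eta\sum_{k<i}r_k\le\sqrt\eta\sum_{k=1}^nr_k .$$
If $\Delta$ is the total decrease in $D_g$ over the iteration, then
$$\lambda_g\|e^0\|_g^2\le\sum_iR_i(e^0)^2\le n^2\eta\sum_kr_k^2\le2n^2\eta\,x_+\Delta .$$
By (4), the starting value $D$ of $D_g$ is at most $\|e^0\|_g^2/(2x_-)$. Hence $\Delta\ge\lambda_gD/(n^2\eta^2)$. ■

**Lemma 2 (Maximum principle):** For a pair system with exact data, no OS-EM sub-iteration increases $\max_j|x_j-x_j^*|$.

*Proof:* Let $e=x-x^*$. If pixel $j$ is updated, its new error is a weighted average of the numbers $x_jy_t/\mu_t-x_j^*$. Such a number is zero if detector $t$ sees only $j$. If $t$ sees $j$ and $k$, it equals
$$\frac{x_ke_j-x_je_k}{x_j+x_k},$$
whose modulus is at most $\max(|e_j|,|e_k|)$. ■

*Proof of Theorem 2:* Since $D_g(x^*,x)$ does not increase, the estimates remain in some box $[x_-,x_+]^J$ with $x_->0$. Full column rank gives $\lambda_g>0$, so Proposition 2 gives convergence to $x^*$. Eventually the proposition applies with $\eta$ as close to $\kappa$ as we wish. With (4), this proves part 1.

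For part 2, Lemma 2 keeps all estimates in $[1/3,5/3]^J$, so we may take $\eta=5$. For $x^*\ne\mathbf 1$, (4) and the definition of $\Gamma$ give
$$\frac{\|\hat x^m-x^*\|^2}{\|\mathbf 1-x^*\|^2}\le5\,\Gamma\,\frac{D_g(x^*,\hat x^m)}{D_g(x^*,\mathbf 1)}.\tag{8}$$
Proposition 2 now gives the result. If $x^*=\mathbf 1$, the error is always zero. ■

*Proof of Theorem 1(2):* There are two cases.

**Case $\delta^2<\lambda$.** Here $T\ge(\log2)/\lambda$. Take two pixels, and let every subset be a copy of the three rows $(1,1)$, $(\lambda,0)$, $(0,\lambda)$. The subsets are balanced, and $v=(1,-1)$ shows that $\lambda(A)\le\lambda$.

For one copy, the weights $g_j=1+\lambda$ and $w_t=1$ give $\lambda_g\ge\lambda/2$. By Lemma 2 and Proposition 2, each sub-iteration on a test problem multiplies $D_g$ by at most $e^{-\lambda/50}$. Since $\Gamma=1$, (8) gives $\tau\le1+50\log(20)/(n\lambda)$.

**Case $\delta^2\ge\lambda$.** Put
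$$L=\lceil3/\delta\rceil,\qquad\rho=2^{1/L},\qquad h=\lceil\log_2(1+\delta^2/\lambda)\rceil .$$
By convexity, $\rho^2-1\le3/L\le\delta$.

*The system.* Take a rooted tree with levels $\ell=0,\dots,(h+1)L-1$. A vertex not on the last level has two children if $L$ divides $\ell+1$, and one child otherwise. Give each vertex on level $\ell$ the weight
$$\sigma_\ell=2^{\ell/L-\lfloor\ell/L\rfloor}\in[1,2).$$
Its children, if it has any, then have total weight $\rho\sigma_\ell$.

The pixels are the vertices of two copies of this tree. There are two kinds of detector. The *link* of a pixel on level $\ell$ sees that pixel and its parent, each with weight $\sigma_\ell$; the link of a root sees only the root. A *rung* sees the two copies of one vertex with equal weights.

For $b=0,1$, let $F_b$ contain the links of all pixels with $\ell\equiv b\pmod2$, and one rung for every vertex. The weight of this rung is

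- $\sigma_\ell$, if $\ell\equiv b$;
- $(2\rho^2-\rho)\sigma_\ell$, if $\ell\not\equiv b$ and the vertex has children;
- $2\rho^2\sigma_\ell$, if $\ell\not\equiv b$ and the vertex has none.

Adding the links and the rung, the sensitivity of a pixel in $F_b$ is
$$2\sigma_\ell\quad\text{if }\ell\equiv b,\qquad 2\rho^2\sigma_\ell\quad\text{if }\ell\not\equiv b.\tag{9}$$
Let $S_1,\dots,S_n$ be separate copies of $F_0,F_1,F_0,\dots$. This is a pair system, and the links give it full column rank. By (9), $ns_j^i/s_j\in[\rho^{-2},\rho^2]$, so the imbalance is at most $\delta$.

*The gap.* Let $v=\pm(-1)^\ell\min\{(\ell+1)/L,1\}$, with opposite signs on the two trees. Then $Av$ vanishes on all rungs and on links with $\ell\ge L$. Each of the other $2L$ links occurs at most $n$ times, and each occurrence contributes at most $2/L^2$. Hence $Q(v)\le4n/L$.

The last $L$ levels contain $2L\cdot2^h$ pixels, each with $|v_j|=1$ and $s_j\ge2n$. Therefore
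$$\lambda(A)\le2^{-h}L^{-2}\le\lambda.\tag{10}$$

*Local balance.* Put $g_j=\sigma_\ell\rho^{-2\ell}$. By (9), the ratio in (3) equals $\rho^{-2\ell}/2$ at both ends of a link from level $\ell$. By symmetry it also agrees at the two ends of a rung. So (3) holds. Since $s_j/(2n\sigma_\ell)\in[1,\rho^2]$, we have $\Gamma\le\rho^{2(h+1)L}=4^{h+1}$.

*The rate.* For any vector $f$, let $(Pf)_j$ be its value at the parent of $j$, or zero at a root. The children of $j$ have total $g$-weight at most $g_j/\rho$, so $\|Pf\|_g\le\rho^{-1/2}\|f\|_g$. The link of $j$ contributes at least $g_j(f_j+(Pf)_j)^2/4$ to the sum defining $\lambda_g$. For the two-subset system $(F_0,F_1)$ we therefore have
$$\lambda_g\ge\tfrac14(1-\rho^{-1/2})^2\ge\frac1{64L^2}.$$
The last step uses $1-2^{-1/(2L)}\ge(1-2^{-1/2})/L$, which follows from concavity.

By Lemma 2 and Proposition 2, each consecutive pair $F_0,F_1$ multiplies $D_g$ by at most $\exp\{-1/(6400L^2)\}$ on a test problem. An unpaired final subset does not increase it. By (8),
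$$\|\hat x^m-x^*\|^2\le5\cdot4^{h+1}\exp\Big\{-\frac{m\lfloor n/2\rfloor}{6400L^2}\Big\}\|\mathbf 1-x^*\|^2.\tag{11}$$
Finally $\lfloor n/2\rfloor\ge n/3$, $L\le4/\delta$ and $1\le h\le2\log_2(1+\delta^2/\lambda)$. Hence $\tau\le1+CT/n$. ■

*Proof of Corollary 1.1:* Use the tree system with $n=2$ and any $h\ge1$. It has $J=2L(2^{h+1}-1)$ pixels. Each pixel is seen by its own link, at most two links of its children, and two rungs. All weights lie in $[1,6]$ because $\rho^2\le3/2$. Part 2 follows from (11), since $2^{h+1}\le J$.

For part 3, apply Proposition 1(2) with $\bar c=12$ and the first bound in (10). This gives
$$\tau\ge L^22^h/96\ge LJ/384\ge J/(128\delta).\qquad\blacksquare$$

### Verification of the Examples

*Example 1.* Every pixel has $s_j=4$. Its sensitivity is 2 in subset $p-q \bmod 3$ and 1 in each of the others. Take $g_{p,q}=2^{-p-q}$. Then (3) holds, with $w_t=2^{-p-q-1}$ for both pairs starting at $(p,q)$, and $\Gamma=4^{N-1}$.

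Let $(Pf)_{p,q}=f_{p-1,q}$, taking $f=0$ outside the image. Then $\|Pf\|_g\le2^{-1/2}\|f\|_g$. The horizontal pairs contribute at least $\frac12\|f+Pf\|_g^2$ to the sum defining $\lambda_g$, and the vertical pairs are treated in the same way. Hence $\lambda_g\ge(1-2^{-1/2})^2>1/12$. Theorem 2(2) gives the upper bound.

Next let
$$\phi_{p,q}=\sin\frac{\pi p}{N+1}\sin\frac{\pi q}{N+1}$$
on the image, and $v=(-1)^{p+q}\phi$. Since $\phi$ is the first eigenvector of the discrete Dirichlet Laplacian,
$$Q(v)\le\sum_t(Av)_t^2=8\sin^2\frac{\pi}{2(N+1)}\sum_jv_j^2 .$$
So $\lambda(A)\le5/N^2$. Proposition 1(2), with $\bar c=4$, gives $\tau\ge N^2/160$ for rescaled methods.

Finally take $x^*=\mathbf 1+(-1)^{p+q}/3$. The uniform start fits every detector that sees two pixels. Changes therefore begin at the border and move inward by at most one pixel per sub-iteration. After $K<N/4$ sub-iterations more than a quarter of the pixels are unchanged, so the error has not been halved.

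*Example 2.* The numbers $\gamma\rho^{-k}/2$ have mean 1, and their ratios are at most $1+\delta$. They therefore lie in $[(1+\delta)^{-1},1+\delta]$, and all column weights lie in $[1/3,2]$. A pixel in column $k$ of a tile has subset sensitivity $\gamma\rho^{-k}$, and $s_j=2L^2$. So the imbalance is at most $\delta$, and (3) holds with $g_{p,q}=\rho^{-p}$.

The horizontal segment ending at pixel $j$ occurs $L$ times. It has $(A\mathbf 1)_t\le L$ and $w_t=g_j\rho^{L-1}/\gamma\ge g_j/2$. With $P$ as in Example 1 and $G=I+P+\dots+P^{L-1}$, these segments contribute at least $\frac12\|Gf\|_g^2$. Since $(I-P)G=I-P^L$ and $\|Pf\|_g\le\rho^{-1/2}\|f\|_g$,
$$\lambda_g\ge\tfrac18\{1-(1+\delta)^{-1/2}\}^2\ge\delta^2/72 .$$
Theorem 2(1) gives the stated factor.

For EM, take $v=\zeta^{p+q}\phi$, where $\zeta$ is a primitive $L$-th root of unity. A complex test vector is admissible in the Rayleigh quotient of a real symmetric form. Extended by zero, $\phi$ changes by $O(1/N)$ between neighbours, and $L$ consecutive powers of $\zeta$ sum to zero. So $|(Av)_t|=O(1/N)$ on each of $O(N^2)$ detectors, whereas $\|v\|^2$ has order $N^2$. Hence $\lambda(A)=O(N^{-2})$, and Note b applies.

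*Example 3.* Take $g_j=3^{-\ell}$ at depth $\ell$. A pixel has sensitivity 1 in the subset containing its own detector, and its parent has sensitivity 3 in that subset. So (3) holds, with $w_t=g_j$ for the detector of $j$. Also $\Gamma\le4\cdot3^H\le4J^2$.

Let $P$ be the parent map. A vertex has at most three children and six grandchildren, so $\|Pf\|_g\le\|f\|_g$ and $\|P^2f\|_g^2\le\frac23\|f\|_g^2$. The sum defining $\lambda_g$ is at least $\frac12\|f+Pf\|_g^2$. Since $(I-P)(I+P)=I-P^2$,
$$\lambda_g\ge\tfrac18\big(1-\sqrt{2/3}\big)^2>1/250 .$$
The image $x^*=A^{-1}y$ fits the data exactly, so it maximizes the likelihood, and Theorem 2(2) applies to it. Finally, $v=(-1)^\ell$ has $Q(v)=1$ and $\|v\|^2\ge J$. Thus $\lambda(A)\le1/J$, and Note b gives the claim for EM. ■
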